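# Searching for a Change Point Anomaly Is Equivalent to Testing with Power One

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ processes changes its distribution at an unknown time, and only $K$ processes can be probed at a time. The normal and abnormal distributions are known only to lie in given classes. The detection delay consists of the time spent probing the anomalous process and the exploration time spent elsewhere. We determine which exploration times are achievable. For a finite normal class and an arbitrary abnormal class, they are $M/K-1$ times the expected sample sizes of single-process tests of power one, up to a factor arbitrarily close to one and an additive constant.

Both directions are reductions: every test of small level yields a search algorithm, and every search algorithm contains a test. It follows that in exponential families the optimal exploration time obeys a law of the iterated logarithm with sharp constant $M/K-1$, even when no error constraint is imposed. The iterated logarithm disappears if either the change time or the abnormal parameter is known. When $M$ is at least of the order of the logarithm of the inverse observation cost, these results describe the leading term of the Bayes risk.

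**Index Terms:** Anomaly search, change point detection, controlled sensing, tests of power one, law of the iterated logarithm.

## I. Introduction

We study the search for one anomalous process, the target, among $M$ processes, called cells. All cells are normal until an unknown deterministic time $\nu$. At that time the parameter of the target moves from a normal set $\Theta^{(0)}$ to an unknown point $\theta$ of an abnormal set $\Theta^{(1)}$. A decision maker probes $K$ cells per time slot, pays $c$ per slot of delay, and pays one for a wrong or premature declaration.

Didi, Gafni and Cohen [1] introduced this formulation. They analyzed $K=1$, finite parameter sets, fixed $M$, and changes that occur early compared with $\log(1/c)$. Their algorithm has risk asymptotic to $c\log(1/c)/D(\theta)$, where $D(\theta)$ is the Kullback–Leibler divergence from $\theta$ to the normal set. This is the risk obtained in [2] for an anomaly present from the start, so the change point appears to cost nothing. The reason is that the expected post-change exploration time stays bounded as $c\to0$.

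The term $\log(1/c)/D(\theta)$ would also be paid with a single cell. The whole cost of searching, including the dependence on $M$, $K$ and the size of $\Theta^{(1)}$, is in the bounded exploration time. With many cells this is the larger part of the delay. We ask how small it can be.

### A. Main Results

First, we characterize the achievable exploration times. A test of power one is a stopping time $N$ for a single i.i.d. sequence that is rarely finite under a normal law and is finite under every abnormal law. We prove that

$$
\text{achievable exploration time}\;=\;\Big(\frac MK-1\Big)\times\text{achievable value of }\mathbf E_\theta N,
$$

as functions of $\theta$, in the sense of Definition 1 below. The abnormal class is arbitrary and may be nonparametric. The upper bound holds for every $M$ and every change time. The lower bound holds for every strategy.

Second, we show that the change point is not free. Search with a known change time corresponds to fixed-sample testing, whereas search with an unknown change time corresponds to open-ended testing. In exponential families this gives the following exploration times, in units of $(M/K-1)/D(\theta)$, as $D(\theta)\to0$.

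| | $\theta$ known | $\theta$ unknown |
|---|---|---|
| $\nu$ known | $O(1)$ | $O(1)$ |
| $\nu$ unknown | $O(1)$ | $\log\log(1/D(\theta))$ |

The last entry is sharp as an upper limit, including its constant. For a known normal law, we also show that no abnormal class can produce a gap of larger order than an iterated logarithm.

Third, we carry the characterization over to the Bayes risk. When $M$ is at least of order $\log(1/c)$, an unknown change time raises the leading term of the risk by a factor that is unbounded over weak anomalies.

### B. Related Work

Active search descends from Chernoff's sequential design of experiments [3]. For an anomaly present from the start, known distributions were treated in [4], and composite hypotheses with bounded exploration in [2]. Unknown distributions on a finite alphabet were treated in [5], with logarithmic exploration.

For an unknown change time and known distributions, Xu, Mei and Moustakides [6] showed that a cyclic CUSUM rule loses only $O(M)$ in delay. Unknown post-change parameters were considered in [7]–[9]. Recently, Kartzman, Hawkins and Hale [10] allowed a mean shift of arbitrary unknown size. Their delay guarantee is for a change at time zero, and their exploration bound grows as the $2/3$ power of the delay. To our knowledge, the optimal exploration time under a composite alternative has not been determined before.

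For one fully observed process, the passage between open-ended tests and change detectors goes back to Lorden [11]. Shekhar and Ramdas [12] run confidence sequences backward in time, and Ramdas [13] characterizes testability and detectability in i.i.d. models. We borrow Lorden's stopping construction and the idea of reading data backward. Those reductions concern when to stop. Ours concerns where to look, and the converse applies even to rules that never stop.

Tests of power one were studied by Farrell [14], Robbins and Siegmund [15], and Darling and Robbins [16]; see [17] for recent bounds. Their iterated-logarithm lower bound is due to Farrell, and we include a proof of the version we need. It was applied to best-arm identification in [18], where it results from an error constraint. Here it results from the sampling constraint.

Our converse uses Bishop's upcrossing inequality [19] to find a range of scales on which averages are stable, a use discussed in [20]. The credit rule in our algorithm resembles virtual time in fair queueing [21].

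## II. System Model and Problem Formulation

### A. System Model

Let $f(\cdot|\theta)$, $\theta\in\Theta=\Theta^{(0)}\cup\Theta^{(1)}$, be densities with respect to a $\sigma$-finite measure on a standard Borel space. The two sets are disjoint, and distinct parameters give distinct laws. We write $D(\theta\|\varphi)$ for the Kullback–Leibler divergence and $D(\theta)=\inf_{\varphi\in\Theta^{(0)}}D(\theta\|\varphi)$.

Cell $j$ has an unknown normal parameter $\varphi_j\in\Theta^{(0)}$. From slot $\nu\ge1$ on, the parameter of the target $m$ is $\theta\in\Theta^{(1)}$. Observations are independent across cells and slots. We denote this law by $\mathbf P_{m,\nu,\theta}$, the law with no change by $\mathbf P_\infty$, and the law of a single i.i.d. sequence from $f(\cdot|\theta)$ by $\mathbf P_\theta$.

A selection rule $\mathcal S$ chooses a set $\mathcal S(t)$ of $K$ cells in every slot $t$, using the past and possibly external randomness. A strategy $\Gamma$ also has a stopping time $\tau$ and a decision $\hat m$. Throughout, $K$ is fixed, $M>K$, and

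$$
p=\frac KM,\qquad \rho=\frac MK-1,\qquad\text{so that}\qquad \frac1p=\rho+1\le(K+1)\rho. \tag{1}
$$

### B. Objective

We use the risk of [1] with a uniform prior on the target:

$$
R(\Gamma;\nu,\theta)=\frac1M\sum_{m=1}^M\Big[\mathbf P_{m,\nu,\theta}(\tau<\nu\text{ or }\hat m\ne m)+c\,\mathbf E_{m,\nu,\theta}(\tau-\nu)^+\Big].
$$

The *exploration time* is

$$
W=\#\{t:\ \nu\le t\le\tau,\ m\notin\mathcal S(t)\}.
$$

Thus $(\tau-\nu+1)^+$ equals $W$ plus the number of post-change observations of the target. For a selection rule run without stopping ($\tau=\infty$), let

$$
\mathcal W(\theta)=\sup_{m,\ \nu,\ \varphi_1,\dots,\varphi_M}\mathbf E_{m,\nu,\theta}W .
$$

A rule can favor some values of $\theta$ at the expense of others, so we seek the set of achievable functions $\mathcal W$.

A *test* is a stopping time $N\in\{1,2,\dots,\infty\}$ of one sequence of observations. It may use an independent uniform seed, and it *rejects* when it stops. It has *level* $\alpha$ if $\mathbf P_\varphi(N<\infty)\le\alpha$ for all $\varphi\in\Theta^{(0)}$.

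**Definition 1.** Let $T:\Theta^{(1)}\to[1,\infty)$.

- $T$ is *testable* if for every $\varepsilon>0$ there are a test $N$ of level $\varepsilon$ and a constant $C$ such that $\mathbf E_\theta N\le(1+\varepsilon)T(\theta)+C$ for all $\theta\in\Theta^{(1)}$.
- $T$ is *searchable* if for every $\varepsilon>0$ there are a selection rule and a constant $C$ such that $\mathcal W(\theta)/\rho\le(1+\varepsilon)T(\theta)+C$ for all $\theta\in\Theta^{(1)}$.

## III. The Backward Testing Search (BTS) Algorithm

### A. Description of the Algorithm

The selection rule takes a test $N$ and numbers $\lambda>1$ and $q_0\in(0,1)$. Each cell keeps a record of some of its observations. An independent uniform seed is attached to every recorded observation.

1. **Round-robin schedule.** The search proceeds in steps $r=1,2,\dots$. Step $r$ visits the cells $(r-1)K+1,\dots,rK$, modulo $M$. Each visit starts with credit zero.

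2. **Backward testing.** After recording an observation, run $N$ on that cell's record from the newest entry toward the oldest. After each rejection, start a new copy of $N$ at the next unread entry. Each copy uses the seed of the first entry it reads. The *score* $k$ is the number of rejections obtained before the record is exhausted.

3. **Dwelling.** Add $\lambda^{-k}$ to the credit of the visit. A cell records one observation per slot until its credit reaches one, which completes the visit. The step ends when all $K$ visits are complete. Until then all $K$ cells are probed, but cells whose visits are complete record nothing.

4. **Random idling.** At the start, draw $q$ uniformly from $[0,q_0]$. Each slot is independently *idle* with probability $q$, and *active* otherwise. Items 1–3 advance only in active slots. An idle slot probes the cells due in the next active slot and records nothing.

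The stopping rule takes tests $\sigma_h$ of level $e^{-h}$, for $h>0$.

5. **Sequential testing.** At the $n$th observation of each cell, recorded or not, start a copy of $\sigma_h$ with $h=\log(2Mn^2/c)$. Run it forward on that cell's observations. Stop when any copy rejects, and declare its cell.

### B. Insights and Discussion on the BTS Algorithm

If the level of $N$ is small, a normal cell usually has score zero and is left after one observation. The score of the target rises by one about every $\mathbf E_\theta N$ observations. The total credit that the target can ever collect is therefore about $\mathbf E_\theta N\sum_{k\ge0}\lambda^{-k}$. For large $\lambda$, it is left about $\mathbf E_\theta N$ times, and each absence lasts about $\rho$ slots.

The difficulty is that the change may occur while a normal cell is under suspicion. A cell can remain suspicious for a very long time, since the test may read arbitrarily far back. The credit rule handles this by lengthening visits gradually, which keeps their second moments small on average. This gives a bound averaged over change times. Random idling turns it into a bound for every change time.

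## IV. Performance Analysis

### A. Equivalence of Search and Open-Ended Testing

**Theorem 1.** *For every $\varepsilon>0$ there are $\lambda$, $q_0$ and $\alpha_0>0$, depending only on $\varepsilon$ and $K$, with the following property. For arbitrary $\Theta^{(0)}$ and $\Theta^{(1)}$, every $M>K$, and every test $N$ of level $\alpha_0$, BTS satisfies*

$$
\mathcal W(\theta)\le(1+\varepsilon)\,\rho\,\mathbf E_\theta N+3\qquad\text{for all }\theta\in\Theta^{(1)}.
$$

The proof is in Appendix A. We state the converse for sequences of strategies, so that it covers a single rule that never stops, the limit $c\to0$, and growing $M$.

**Theorem 2.** *Let all cells have the same normal parameter $\varphi$. Let $\Gamma_i$ be any strategies for $M_i>K$ cells, and let $H_i$ be integers such that $H_i/M_i\to\infty$ and $\mathbf P_\infty(\tau_i\le H_i)\to0$. Define*

$$
T_i(\theta)=\frac1{\rho_iM_iH_i}\sum_{m=1}^{M_i}\sum_{\nu=1}^{H_i}\mathbf E_{m,\nu,\theta}W,\qquad \bar T(\theta)=\limsup_{i\to\infty}T_i(\theta).
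$$

*(a) For every $\varepsilon>0$ there are a test $N$ with $\mathbf P_\varphi(N<\infty)\le\varepsilon$ and a constant $C$ such that*

$$
\mathbf E_\theta N\le(1+\varepsilon)\bar T(\theta)+C\qquad\text{for all }\theta\in\Theta^{(1)}.
$$

*(b) If $M_i\ge2K$, there is a test with $\mathbf P_\varphi(N<\infty)\le3/4$ and $\mathbf E_\theta N\le2\bar T(\theta)+1$ for all $\theta\in\Theta^{(1)}$.*

The proof is in Appendix B. Without a change, the frequency with which a cell is probed, measured from a typical time, settles down. After a change, a good search must raise the frequency of the target. This rise is itself a test of normality, and it has small level.

The horizons $H_i/M_i$ may grow arbitrarily slowly. In particular, Theorem 2 applies under the early-change assumption of [1].

**Theorem 3.** *(a) Let $\Theta^{(0)}$ be finite and $\Theta^{(1)}$ arbitrary. For every $M>K$, a function is searchable if and only if it is testable.*

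*(b) Let $\Theta^{(0)}$ be a single point and $M\ge2K$. Every selection rule yields a test of level $3/4$ with $\mathbf E_\theta N\le2\mathcal W(\theta)/\rho+1$. Every test of level $3/4$ yields a selection rule with $\mathcal W(\theta)\le C_K\,\rho\,\mathbf E_\theta N$, where $C_K$ depends only on $K$.*

The proof is in Appendix C. Part (a) has the sharp leading constant, and shows that searchability does not depend on $M$ or $K$. Part (b) has no model-dependent constants, so it is informative also when $\Theta^{(1)}$ is finite.

**Corollary 1.** *For every selection rule, every $\varphi\in\Theta^{(0)}$, and every sequence $\theta_k\in\Theta^{(1)}$ with $D(\theta_k\|\varphi)\to0$, we have $\mathcal W(\theta_k)D(\theta_k\|\varphi)\to\infty$.*

*Proof.* Wald's information inequality gives, for every test,

$$
D(\theta\|\varphi)\,\mathbf E_\theta N\ge\log\frac1{\mathbf P_\varphi(N<\infty)}. \tag{2}
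$$

Theorem 2(a), with $\tau_i=\infty$ and $H_i=i$, shows that the lower limit is at least $\rho\log(1/\varepsilon)/(1+\varepsilon)$. Let $\varepsilon\to0$. ∎

### B. The Price of an Unknown Change Point

Say that $T\ge1$ *admits fixed-sample tests* if for every $n$ there is a test $\psi_n$ on $n$ observations with the following properties. It rejects with probability at most $1/4$ under every normal law. It rejects with probability at least $3/4$ under $\theta$ whenever $n\ge T(\theta)$.

**Theorem 4.** *(a) If $T$ admits fixed-sample tests and $\nu$ is known, some selection rule has $\mathbf E_{m,\nu,\theta}W\le16\lceil\rho\rceil T(\theta)$ for all $m$ and $\theta$.*

*(b) Let $\Theta^{(0)}$ be a single point and $M\ge2K$. Suppose that a selection rule satisfies $M^{-1}\sum_m\mathbf E_{m,\nu,\theta}W\le\rho T(\theta)$ for one $\nu$ and all $\theta$, where $T\ge1$. Then $AT$ admits fixed-sample tests, for an absolute constant $A$.*

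*(c) If $T$ admits fixed-sample tests and $\nu$ is unknown, some selection rule has*

$$
\mathcal W(\theta)\le C_K\,\rho\,T(\theta)\log\log(T(\theta)+16)\qquad\text{for all }\theta.
$$

*If $\theta$ is known, the iterated logarithm can be omitted.*

The proof is in Appendix D. In the setting of (b), not knowing the change time thus costs at most an iterated logarithm. We next show that this price is actually paid.

By the *exponential model* we mean a minimal exponential family $f(y|\theta)=\exp(\theta\cdot y-\Lambda(\theta))$ on $\mathbb R^d$ with the following parameter sets. The set $\Theta$ is compact and lies in the interior of the natural parameter space. The set $\Theta^{(0)}$ is any nonempty compact subset of the interior of $\Theta$, and $\Theta^{(1)}=\Theta\setminus\Theta^{(0)}$.

**Theorem 5.** *In the exponential model, for every $M>K$,*

$$
\inf_{\mathcal S}\ \limsup_{D(\theta)\to0}\ \frac{D(\theta)\,\mathcal W(\theta)}{\log\log(1/D(\theta))}=\frac MK-1 .
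$$

*If either $\nu$ or $\theta$ is known, an expected exploration time of at most $C\rho/D(\theta)$ is achievable, where $C$ depends only on the model and on $K$.*

The proof is in Appendix E. The normal parameters may be unknown and different in every cell.

### C. The Bayes Risk

**Assumption 1.** For every $\theta\in\Theta^{(1)}$, we have $0<D(\theta)<\infty$, and the tests in item 5 satisfy $\mathbf E_\theta\sigma_h\le(1+o(1))h/D(\theta)$ as $h\to\infty$.

Such tests exist in the exponential model and for finite $\Theta$ with finite divergences. Appendix F recalls the standard construction.

**Theorem 6.** *Let Assumption 1 hold.*

*(a) With the parameters of Theorem 1, BTS has error probability at most $c$, and*

$$
R(\Gamma;\nu,\theta)\le c\left[(1+o(1))\frac{\log(M\nu^2/c)}{D(\theta)}+(1+\varepsilon)\rho\,\mathbf E_\theta N\right]
$$

*as $c\to0$, uniformly in $M$, $\nu$ and the normal parameters.*

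*(b) Let $M$ and $H$ depend on $c$, with $\liminf M/\log(1/c)>0$, $H/M\to\infty$ and $\log H=o(\log(1/c))$. For a family of strategies $\Gamma_c$, put*

$$
\mathcal R(\theta)=\limsup_{c\to0}\ \sup_{\nu\le H,\ \varphi_1,\dots,\varphi_M}\frac{R(\Gamma_c;\nu,\theta)}{c\rho}.
$$

*If $\Theta^{(0)}$ is finite, then $T$ is testable if and only if for every $\varepsilon>0$ some family satisfies $\mathcal R\le(1+\varepsilon)T+C$ for a constant $C$. In the exponential model,*

$$
\inf_{(\Gamma_c)}\ \limsup_{D(\theta)\to0}\frac{D(\theta)\,\mathcal R(\theta)}{\log\log(1/D(\theta))}=1 .
$$

For fixed $M$ and $\log\nu=o(\log(1/c))$, part (a) recovers the risk $c\log(1/c)/D(\theta)$ of [1]. In the exponential model and the regime of part (b), a known change time allows normalized risk $O(1/D(\theta))$, by Theorem 5 and the same stopping rule. The two problems therefore differ at first order.

## V. Examples

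The following examples are analytical consequences of the theorems.

*A Gaussian shift of unknown size.* Let $K=1$, let normal cells be $\mathcal N(0,1)$, and let the target become $\mathcal N(\theta,1)$ with $0<|\theta|\le1$. The optimal exploration time, in the sense of Theorem 5, is

$$
2(M-1)\,\theta^{-2}\log\log(1/|\theta|).
$$

The upper bound holds for every change time and does not grow with the detection threshold. For a change known to occur at the start, $O(M/\theta^2)$ is achievable. Evaluating an algorithm only at that change time can therefore underestimate its exploration by an unbounded factor.

*A completely unknown anomaly.* Let the normal distribution function $F_0$ on $\mathbb R$ be known, and let every other law be abnormal. Following [16], reject at $n=2^j$, $j\ge1$, if the empirical distribution function is farther than

$$
x_j=\sqrt{\log(4j^2/\alpha)/2^{j+1}}
$$

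from $F_0$ in the uniform norm. The inequality $\mathbf P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ [22] shows that the level is at most $\alpha$. If $\Delta=\|F-F_0\|_\infty$, it also gives $\mathbf P_F(N>2^j)\le2e^{-2^j\Delta^2/2}$ once $x_j<\Delta/2$. Theorem 1, whose proof does not use densities, gives one selection rule with

$$
\mathcal W(F)=O\big(\rho\,\Delta^{-2}\log\log(16/\Delta)\big)\qquad\text{for every }F\ne F_0.
$$

## VI. Conclusion

The exploration time in the search for a change point anomaly is $M/K-1$ times the expected sample size of a test of power one. Constructions and lower bounds for such tests therefore transfer directly to active search. The transfer shows that uncertainty about the time and about the size of a change together cost an iterated logarithm, although neither does alone.

For infinite normal classes, Theorem 2 supplies a separate test for each normal parameter. This suffices for the sharp result in exponential families. We do not claim the full equivalence for arbitrary infinite normal classes, where pre-change observations may help by revealing the normal parameter.

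## VII. Appendix

We use three classical inequalities. Let $\xi_0,\xi_1,\dots$ be nonnegative, stationary and integrable, and let $A_t=t^{-1}\sum_{u<t}\xi_u$. The maximal ergodic inequalities [23] state that

$$
\mathbf P\big(\sup_tA_t>x\big)\le\frac{\mathbf E\xi_0}{x},\qquad \big\|\sup_tA_t\big\|_2\le2\|\xi_0\|_2. \tag{3}
$$

Let $U(a,b)$ be the number of passages of $(A_t)$ from below $a$ to above $b>a$. Bishop's inequality [19], [20] states that

$$
\mathbf E\,U(a,b)\le\frac{\mathbf E(\xi_0-a)^+}{b-a}. \tag{4}
$$

None of these requires ergodicity.

### A. Proof of Theorem 1

We may assume $\mathbf E_\theta N<\infty$. Let $N$ have level $\alpha$ with $\lambda^2\alpha<1$, and put

$$
\gamma^2=\frac{\lambda^2\alpha}{1-\lambda^2\alpha},\qquad \kappa=4\gamma+4\gamma^2 .
$$

For each cell $j$, draw an i.i.d. sequence of observations from $f(\cdot|\varphi_j)$, with seeds, indexed by all integers. The $n$th recorded normal observation of the cell is the term with index $n\ge1$. The recorded post-change observations of the target come from a further independent i.i.d. sequence. This gives the correct law, because the decision to record is made before an observation is seen.

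The *reference system* is BTS run on the same normal sequences with no change. The number of observations in each visit to a normal cell depends only on that cell's sequence.

**Lemma 1.** *Let $1+X_r$ be the number of observations recorded in the $r$th visit to a given normal cell. Then $\mathbf E\sum_{r\le R}X_r^2\le\kappa R$ for all $R\ge1$.*

*Proof.* Let $k_n$ be the score after the $n$th entry. Let $\tilde k_n\ge k_n$ be the score obtained by continuing backward through the entries with nonpositive indices. Successive copies of the test are independent, so $\mathbf P(\tilde k_n\ge k)\le\alpha^k$. The sequence $g_n=\lambda^{\tilde k_n}\mathbf 1\{\tilde k_n\ge1\}$ is stationary, with $\mathbf Eg_n^2\le\gamma^2$. By (3),

$$
G=\sup_{n\ge1}\frac1n\sum_{i=1}^ng_i\quad\text{satisfies}\quad\|G\|_2\le2\gamma .
$$

Suppose a visit is still incomplete after $x$ entries. These entries have positive scores and total credit below one. By the Cauchy–Schwarz inequality, with sums over these entries,

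$$
x^2\le\sum\lambda^{-k_n}\sum\lambda^{k_n}\le\sum g_n .
$$

The right side grows at most linearly in $x$, so every visit is finite almost surely. Put $Q=R^{-1}\sum_{r\le R}X_r^2$. Summing over visits gives

$$
RQ\le G\Big(R+\sum_{r\le R}X_r\Big)\le GR\big(1+\sqrt Q\big).
$$

Since $G\sqrt Q\le(G^2+Q)/2$, we obtain $Q\le2G+G^2$. Take expectations. ∎

Let $1+Z_r$ be the number of active slots in step $r$ of the reference system. Let $r(i)\le i$ be the step containing the $i$th active slot.

**Lemma 2.** *For all integers $H,L\ge1$,*

$$
\frac1H\sum_{i=1}^H\mathbf E\sum_{r=r(i)}^{r(i)+L}Z_r\le4\kappa K(L+1).
$$

*Proof.* Each $Z_r$ is the maximum of $K$ variables of the type in Lemma 1. The first $R$ steps contain a deterministic number of visits to each cell, $KR$ in total. Hence

$$
\mathbf E\sum_{r\le R}Z_r\le\mathbf E\sum_{r\le R}Z_r^2\le\kappa KR.
$$

If $L>H$, each inner sum in the lemma is at most $\sum_{r\le2L}Z_r$, and the claim follows. If $L\le H$, use the fact that at most $1+Z_r$ indices $i$ have $r(i)=r$. The double sum is then at most

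$$
\sum_{l=0}^L\sum_{r\le H}(1+Z_r)Z_{r+l}\le2(L+1)\sum_{r\le2H}Z_r^2 ,
$$

and the claim follows again. ∎

**Lemma 3.** *There is an integer $z\ge1$, depending only on the post-change sequence and its seeds, with $\mathbf Ez\le\frac{\lambda}{\lambda-1}\mathbf E_\theta N$ and the following property. Put $L=\lceil zM/K\rceil$. If the first post-change active slot is the $i$th active slot, then the number of post-change active slots that miss the target is at most*

$$
\rho z+2+\sum_{r=r(i)}^{r(i)+L}Z_r. \tag{5}
$$

*Proof.* Let $k_n^*$ be the score computed from the first $n$ post-change entries alone, with $k_0^*=0$. The actual score after these entries is at least $k_n^*$, since they are read first.

For each $n$, reversal preserves their joint law. So $k_n^*$ is distributed as the number of renewals by time $n$ in a renewal process with increments distributed as $N$. Such a counting process spends expected time $\mathbf E_\theta N$ at each value. Therefore

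$$
\mathbf E\sum_{n\ge0}\lambda^{-k_n^*}=\frac{\lambda}{\lambda-1}\,\mathbf E_\theta N .
$$

Let $z=1+\lfloor\sum_{n\ge1}\lambda^{-k_n^*}\rfloor$. It has the stated mean bound and exceeds the total post-change credit of the target. Hence fewer than $z$ visits to the target that begin after step $r(i)$ are completed.

The index $r(i)$ is the same in the actual and reference systems. The next $L$ steps contain at least $z$ scheduled visits to the target, so the search never passes step $r(i)+L$. Among steps $r(i),\dots,r(i)+L$, at most $1+L-z\le\rho z+2$ omit the target. Those that are reached last as long as in the reference system. Every other step probes the target in every slot. This proves (5). ∎

To finish, fix $\nu$. Let $I$ be the index of the first post-change active slot, so that $\nu-I$ is the number of idle slots before $\nu$. For $1\le i\le\nu$, the beta integral gives

$$
\mathbf P(I=i)\le\frac1{q_0}\int_0^1\binom{\nu-1}{i-1}(1-q)^{i-1}q^{\nu-i}\,dq=\frac1{q_0\nu}.
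$$

The variables $I$, $z$ and the sequence $(Z_r)$ are independent. Given $z$, Lemma 2 with $H=\nu$ bounds the mean of the sum in (5) at $i=I$ by $4\kappa K(L+1)/q_0$. By (1), $L+1\le3z/p\le3(K+1)\rho z$.

Each post-change active slot is preceded by a geometric number of post-change idle slots that probe the same cells. Given $q$, these numbers are independent of $I$ and of the recorded sequences. They multiply the expected exploration time by at most $1/(1-q_0)$. Thus

$$
\mathbf E_{m,\nu,\theta}W\le\frac1{1-q_0}\left[2+\Big(1+\frac{12\kappa K(K+1)}{q_0}\Big)\frac{\lambda}{\lambda-1}\,\rho\,\mathbf E_\theta N\right].
$$

Choose $q_0\le1/3$ small and $\lambda$ large. Then choose $\alpha_0$ small, using $\kappa\to0$ as $\alpha\to0$. ∎

### B. Proof of Theorem 2

**Lemma 4.** *For $\delta,\eta\in(0,1)$ there is an integer $J$ with the following property. For every nonnegative stationary sequence of mean one and all $1\le t_0<\dots<t_J$, some $j\in\{1,\dots,J\}$ satisfies*

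$$
\mathbf P\Big(\max_{t_{j-1}\le t\le t_j}A_t>A_{t_{j-1}}+\delta\Big)\le\eta .
$$

*Proof.* Let $F_j$ be the intersection of this event with $\{A_{t_{j-1}}\le2/\eta\}$. On $F_j$, the averages upcross $[k\delta/2,(k+1)\delta/2]$ between $t_{j-1}$ and $t_j$, where

$$
k=\lfloor2A_{t_{j-1}}/\delta\rfloor+1\le\bar k:=\lfloor4/(\delta\eta)\rfloor+1.
$$

Different $j$ give different upcrossings, so (4) yields $\sum_j\mathbf P(F_j)\le2\bar k/\delta$. If $J\ge4\bar k/(\delta\eta)$, some $j$ has $\mathbf P(F_j)\le\eta/2$. Markov's inequality gives $\mathbf P(A_{t_{j-1}}>2/\eta)\le\eta/2$. ∎

**Lemma 5.** *For every sequence of tests $N_n$, there are a test $N$ and a subsequence along which $\mathbf P_\theta(N_n>k)\to\mathbf P_\theta(N>k)$ for all $k$ and all $\theta\in\Theta$.*

*Proof.* Let $v_{n,k}(y_1,\dots,y_k)$ be the probability, over the seed, that $N_n>k$. The $L^1$ spaces of the product dominating measures are separable. So along a diagonal subsequence, $v_{n,k}$ converges weak-star in $L^\infty$ to some $v_k$, for every $k$.

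The inequalities $1=v_0\ge v_1\ge\dots\ge0$ pass to the limit almost everywhere, and we choose versions that satisfy them everywhere. For a uniform seed $U$, set $N=\inf\{k\ge1:v_k(Y_1,\dots,Y_k)\le U\}$. Then $\mathbf P_\theta(N>k)=\mathbf E_\theta v_k$, which is the required limit. ∎

We now prove part (a). Fix $\delta\in(0,1/(K+1))$ and $\eta\in(0,1)$. The index $i$ is often omitted.

*Step 1: a scale beyond which the probing frequency is stable.* Run the selection rule of $\Gamma_i$ for $H$ slots with no change, ignoring the stopping rule. Extend $\mathcal S(1),\dots,\mathcal S(H)$ periodically. Independently, draw $m$ uniformly from the cells and $V$ uniformly from $\{1,\dots,H\}$. Then

$$
\xi_t=p^{-1}\mathbf 1\{m\in\mathcal S(V+t)\},\qquad t\ge0,
$$

is stationary with mean one. For integers $1\le\ell<\ell'$, put

$$
\beta_i(\ell,\ell')=\mathbf P\Big(\max_{\ell M\le t\le\ell'M}A_t>A_{\ell M}+\delta\Big).
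$$

Pass to a subsequence along which all these numbers converge, with limits $\beta(\ell,\ell')$. There is an $\ell$ such that

$$
\beta(\ell,\ell')\le\eta\qquad\text{for all }\ell'>\ell. \tag{6}
$$

Otherwise we could choose $\ell_0<\dots<\ell_J$ with $\beta(\ell_{j-1},\ell_j)>\eta$ for all $j$, which contradicts Lemma 4 for large $i$.

Fix this $\ell$, and define

$$
\nu=V+\ell M,\qquad B=\ell K,\qquad s=p(A_{\ell M}+\delta),\qquad \omega=(1/s-1)^+ .
$$

The variables $s$ and $\omega$ depend only on $m$, $V$ and the history before $\nu$. Jensen's inequality and (1) give

$$
\omega\le\frac1{\delta p}\le\frac{(K+1)\rho}{\delta},\qquad
\mathbf E\omega\ge\frac1{(1+\delta)p}-1\ge\rho\big(1-(K+1)\delta\big). \tag{7}
$$

*Step 2: a test that simulates the search.* Fix $n\ge1$. Choose $\ell'$ with $\delta K(\ell'-\ell)\ge n$, and put $u^*=(\ell'-\ell)M$.

The test uses its seed to draw $m$, $V$ and the no-change history before $\nu$. If $V+\ell'M>H$, or if the strategy has already stopped, it sets $N=1$. Otherwise it continues the simulation from slot $\nu$. Each probe of cell $m$ receives the next observation of the sequence under test. All other observations are simulated from $f(\cdot|\varphi)$.

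Let $a(u)$ be the number of probes of cell $m$ in slots $\nu,\dots,\nu+u-1$, and let $w(u)=u-a(u)$. The test rejects at the first $u\le u^*$ for which

$$
a(u)>su+B\qquad\text{or}\qquad\tau=\nu+u-1,
$$

and sets $N=\max\{a(u),1\}$. If there is no such $u$, then $N=\infty$.

*Step 3: the level.* Under $\mathbf P_\varphi$ the simulation is the no-change system. Unless the event defining $\beta_i(\ell,\ell')$ occurs, every $u\le u^*$ satisfies

$$
a(u)=p\big[(\ell M+u)A_{\ell M+u}-\ell MA_{\ell M}\big]\le su+\delta\ell K\le su+B.
$$

By (6) and the hypotheses of the theorem, for all large $i$,

$$
\mathbf P_\varphi(N<\infty)\le\beta_i(\ell,\ell')+\mathbf P_\infty(\tau\le H)+\frac{\ell'M}{H}\le2\eta. \tag{8}
$$

*Step 4: the sample size.* Under $\mathbf P_\theta$ the simulation has law $\mathbf P_{m,\nu,\theta}$. Let $W$ be its exploration time, with $W=0$ if $V+\ell'M>H$. Each pair $(m,\nu)$ with $\nu\le H$ is drawn with probability at most $1/(MH)$, so $\mathbf EW\le\rho T_i(\theta)$. We claim that

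$$
\omega\min\{N,n\}\le W+\frac{B+1}{\delta p}. \tag{9}
$$

This is immediate if $\omega=0$ or $N=1$. Suppose that $\omega>0$ and the test rejects at $u$. It had not rejected at $u-1$, so $(1-s)a(u-1)\le s\,w(u-1)+B$. Since $N\le a(u-1)+1$ and $w(u-1)\le W$, we get

$$
\omega N\le W+B/s+\omega,
$$

which implies (9). If instead the test never rejects, then

$$
W\ge w(u^*)\ge(1-s)u^*-B=\omega su^*-B\ge\omega n-B,
$$

which also implies (9).

*Step 5: reweighting and passing to the limit.* Modify the test by drawing $m$, $V$ and the pre-change history from their law weighted by $\omega/\mathbf E\omega$. This changes only how the seed is used. Call the new test $N_n$. By (7)–(9),

$$
\mathbf P_\varphi(N_n<\infty)\le\frac{2\eta(K+1)}{\delta\,(1-(K+1)\delta)},\qquad
\mathbf E_\theta\min\{N_n,n\}\le\frac{T_i(\theta)+(B+1)(K+1)/\delta}{1-(K+1)\delta}.
$$

Choose $\delta$ so that $1/(1-(K+1)\delta)\le1+\varepsilon$. Then choose $\eta$ so that the first bound is at most $\varepsilon$. The constant $B$ depends on neither $n$ nor $\theta$.

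For each $n$, take an index $i\ge n$ in the subsequence for which (8) holds, and let $N$ be given by Lemma 5. For every $k$,

$$
\mathbf P_\varphi(N\le k)\le\varepsilon,\qquad \mathbf E_\theta\min\{N,k\}\le(1+\varepsilon)\bar T(\theta)+C.
$$

Letting $k\to\infty$ proves (a).

For part (b), use the test of Step 2 with $\ell=B=0$, $\ell'=n$, and the constant slope $s=2p/(1+p)$. Now $\omega=\rho/2$ and $su^*\ge n$, and no reweighting is needed. By (3), its level is at most

$$
p/s+o(1)=(1+p)/2+o(1)\le3/4+o(1)\qquad\text{as }i\to\infty.
$$

The argument of Step 4 gives $\omega\min\{N,n\}\le W+\omega$, so $\mathbf E_\theta\min\{N,n\}\le2T_i(\theta)+1$. Choose $i\ge n$ so that the $o(1)$ term is at most $1/n$, and apply Lemma 5. ∎

### C. Proof of Theorem 3

A testable function is searchable by Theorem 1.

Conversely, let $T$ be searchable and fix $\varepsilon>0$. Take a rule as in Definition 1, and apply Theorem 2(a) with $M_i=M$, $H_i=i$ and $\tau_i=\infty$. For each $\varphi\in\Theta^{(0)}$ we obtain a test $N_\varphi$ with

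$$
\mathbf P_\varphi(N_\varphi<\infty)\le\varepsilon,\qquad \mathbf E_\theta N_\varphi\le(1+\varepsilon)^2T(\theta)+C_\varphi .
$$

Since $\Theta^{(0)}$ is finite, a fixed number $n_0$ of observations gives an estimator $\hat\varphi\in\Theta^{(0)}$ with $\mathbf P_\varphi(\hat\varphi\ne\varphi)\le\varepsilon$ for every normal $\varphi$. Compute it, and then run $N_{\hat\varphi}$ on fresh observations. The resulting test has level $2\varepsilon$ and mean at most $(1+\varepsilon)^2T(\theta)+n_0+\max_\varphi C_\varphi$. As $\varepsilon$ is arbitrary, this proves (a).

The first assertion of (b) is Theorem 2(b). For the second, run the given test repeatedly on fresh observations and reject after $k$ rejections. This has level $(3/4)^k$ and mean $k\mathbf E_\theta N$. Choose $k$, depending only on $K$, so that Theorem 1 applies with $\varepsilon=1$, and use $3\le3K\rho\,\mathbf E_\theta N$. ∎

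### D. Proof of Theorem 4

Let $j^*$ be the least $j\ge0$ with $2^j\ge T(\theta)$.

*(a)* Split the cells into $K$ nonempty groups of size at most $\lceil\rho\rceil+1$, with one probe per group. Starting at $\nu$, each probe works in stages $j=0,1,\dots$, and visits every cell of its group once per stage. During a visit it applies $\psi_{2^j}$ to successive fresh blocks. It leaves when the acceptances outnumber the rejections.

For a normal cell, rejections minus acceptances form a $\pm1$ random walk with drift at most $-1/2$. The visit therefore uses at most two blocks on average. For the target and $j\ge j^*$, the gambler's ruin formula shows that the visit ends with probability at most $1/3$. Hence

$$
\mathbf EW\le2\lceil\rho\rceil\Big(\sum_{j<j^*}2^j+\sum_{k\ge0}2^{j^*+k}3^{-k}\Big)\le8\lceil\rho\rceil2^{j^*}\le16\lceil\rho\rceil T(\theta).
$$

*(b)* Let $s=2p/(1+p)$, $n\ge3$ and $u=\lfloor(n-1)/s\rfloor$. Simulate the search with a uniform target and the given $\nu$, as in Appendix B. Reject as soon as the target has been probed more than $su$ times within the $u$ slots starting at $\nu$. This uses at most $n$ observations.

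Under the normal law the expected number of such probes is $pu$, so the test rejects with probability at most $p/s\le3/4$. Acceptance forces $W\ge(1-s)u$. Under $\theta$ this has probability at most

$$
\frac{\rho T(\theta)}{(1-s)u}=\frac{2T(\theta)}{su}\le\frac{2T(\theta)}{n-2}\le\frac18\qquad\text{if }n\ge18T(\theta).
$$

Repeat the test a sufficiently large absolute number of times, and reject if the fraction of rejections exceeds $13/16$. This gives the required tests.

*(c)* Take $\alpha_0\le1/2$ from Theorem 1 with $\varepsilon=1$. At stage $j=0,1,\dots$, apply $\psi_{2^j}$ to

$$
b_j=\lceil8\log(2(j+1)^2/\alpha_0)\rceil
$$

fresh blocks, and stop if a majority reject. By Hoeffding's inequality, the level is at most $\sum_je^{-b_j/8}\le\alpha_0$. Under $\theta$, each stage $j\ge j^*$ fails to stop with probability at most $1/4$. Thus

$$
\mathbf E_\theta N\le\sum_{j\ge0}b_j2^j4^{-(j-j^*)^+}=O(b_{j^*}2^{j^*}),
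$$

and Theorem 1 gives the bound. If $\theta$ is known, use $\psi_{2^{j^*}}$ at every stage. The mean is then at most $2^{j^*}\sum_jb_j4^{-j}$. ∎

### E. Proof of Theorem 5

Write $\mu_\theta=\nabla\Lambda(\theta)$ and $\Sigma_\theta=\nabla^2\Lambda(\theta)$. On a compact neighborhood of the convex hull of $\Theta$, the eigenvalues of $\Sigma_\theta$ are bounded away from zero and each derivative of $\Lambda$ is bounded. Therefore, uniformly on $\Theta$, we have $D(\theta\|\varphi)\asymp|\theta-\varphi|^2\asymp|\mu_\theta-\mu_\varphi|^2$ and

$$
D(\theta\|\varphi)=\tfrac12\big|\Sigma_\varphi^{-1/2}(\mu_\theta-\mu_\varphi)\big|^2\big(1+O(|\theta-\varphi|)\big).
$$

Define

$$
\operatorname{dist}(x)=\min_{\varphi\in\Theta^{(0)}}\big|\Sigma_\varphi^{-1/2}(x-\mu_\varphi)\big|,\qquad\Delta=\operatorname{dist}(\mu_\theta).
$$

The function $\operatorname{dist}$ is Lipschitz. Also $\Delta^2\asymp D(\theta)$, and $\Delta^2/2\sim D(\theta)$ as $D(\theta)\to0$. Let $\bar Y_n$ denote the sample mean.

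*Upper bound.* Fix $\varepsilon>0$. Put $n_j=\lceil(1+\varepsilon)^j\rceil$ and $x_j=(1+\varepsilon)\sqrt{2\log j}$. Let $N$ be the first $n_j$ with $j\ge j_0$ such that

$$
\sqrt{n_j}\,\operatorname{dist}(\bar Y_{n_j})\ge(1+\varepsilon)x_j .
$$

Choose a finite set of unit vectors $e$ such that $\max_e e\cdot x\ge|x|/(1+\varepsilon)$ for all $x$. Under a normal $\varphi$, rejection at $n_j$ implies

$$
\sqrt{n_j}\,e\cdot\Sigma_\varphi^{-1/2}(\bar Y_{n_j}-\mu_\varphi)\ge x_j
$$

for some $e$. For large $j$, uniformly in $\varphi$, the Chernoff bound shows that each such event has probability at most

$$
\exp\big(-x_j^2/2+O(x_j^3/\sqrt{n_j})\big)\le2j^{-(1+\varepsilon)^2}.
$$

These bounds are summable. We may therefore choose $j_0$ so that $N$ has the level required by Theorem 1.

Now let $n^*=2(1+\varepsilon)^7\Delta^{-2}\log\log(1/\Delta)$. We have $\log j=\log\log n_j+O(1)$, and $\log\log n^*\sim\log\log(1/\Delta)$. So for small $\Delta$, every $j$ with $n_j\ge n^*$ satisfies $j\ge j_0$ and

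$$
(1+\varepsilon)x_j/\sqrt{n_j}\le\Delta/(1+\varepsilon).
$$

For such $j$, the event $N>n_j$ forces $|\bar Y_{n_j}-\mu_\theta|$ to exceed a fixed multiple of $\Delta$. By Markov's inequality for the fourth moment, this has probability $O((n_j\Delta^2)^{-2})$. Summing over the geometric grid gives

$$
\mathbf E_\theta N\le(1+\varepsilon)n^*+O(\Delta^{-2}).
$$

By Theorem 1, the upper limit in the theorem is at most $(1+\varepsilon)^9\rho$. Let $\varepsilon\to0$.

*Lower bound.* Take $\theta'\in\Theta^{(1)}$, and let $\varphi$ minimize $D(\theta'\|\cdot)$ over $\Theta^{(0)}$. Choose $\theta'$ so close to $\Theta^{(0)}$ that the segment from $\mu_\varphi$ to $\mu_{\theta'}$ lies in $\{\mu_\theta:\theta\in\Theta\}$.

For any normal $\varphi'$, the difference $D(\theta\|\varphi')-D(\theta\|\varphi)$ is affine in $\mu_\theta$ and nonnegative at both ends of this segment. Hence $D(\theta)=D(\theta\|\varphi)$ along the segment. For large $j$ we can thus choose $\theta_j\in\Theta^{(1)}$ with

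$$
D(\theta_j)=D(\theta_j\|\varphi)=1/j!.
$$

Given any selection rule and $\varepsilon\in(0,1)$, Theorem 2(a) supplies a test with $\mathbf P_\varphi(N<\infty)\le\varepsilon$ and $\mathbf E_\theta N\le(1+\varepsilon)\mathcal W(\theta)/\rho+C$. Put

$$
n_j=\lfloor(1-\varepsilon)\,j!\log j\rfloor,\qquad F_j=\{n_{j-1}<N\le n_j\}.
$$

The events $F_j$ are disjoint, so $\mathbf P_\varphi(F_j)\le1/j$ for infinitely many $j$. We restrict attention to these $j$.

Let $\mathcal L_j$ be the log-likelihood ratio of $\theta_j$ to $\varphi$ for $n_j$ observations. Under $\theta_j$ it has mean at most $(1-\varepsilon)\log j$ and variance $O(\log j)$. A change of measure and Chebyshev's inequality give

$$
\mathbf P_{\theta_j}(F_j)\le j^{1-\varepsilon/2}\,\mathbf P_\varphi(F_j)+\mathbf P_{\theta_j}\big(\mathcal L_j>(1-\varepsilon/2)\log j\big)\to0 .
$$

Pinsker's inequality gives

$$
\mathbf P_{\theta_j}(N\le n_{j-1})\le\varepsilon+\sqrt{n_{j-1}/(2\,j!)}=\varepsilon+o(1).
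$$

Therefore $\mathbf E_{\theta_j}N\ge(1-\varepsilon-o(1))n_j$. Since $\log\log(j!)\sim\log j$, the upper limit in the theorem is at least $\rho(1-\varepsilon)^2/(1+\varepsilon)$. Let $\varepsilon\to0$.

*Known $\nu$ or known $\theta$.* Let $\psi_n$ reject when $\operatorname{dist}(\bar Y_n)\ge A/\sqrt n$. For large constants $A$ and $A'$, Chebyshev's inequality shows that these are fixed-sample tests for $T(\theta)=A'/D(\theta)$. Apply parts (a) and (c) of Theorem 4, noting that $\lceil\rho\rceil\le K\rho$. ∎

### F. Proof of Theorem 6

We first verify Assumption 1 in the two stated cases. Let $\vartheta_1,\vartheta_2,\dots$ enumerate $\Theta^{(1)}$, or a countable dense subset of it, and set

$$
\sigma_h=\inf\Big\{n:\ \inf_{\varphi\in\Theta^{(0)}}\sum_{t=1}^n\log\frac{f(Y_t|\vartheta_k)}{f(Y_t|\varphi)}\ge h+k\log2\ \text{ for some }k\Big\}.
$$

Ville's inequality and a union bound give level $e^{-h}$.

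Fix $k$, and split the observations into blocks of length $l$. At the end of a block, the statistic is at least the sum of the corresponding infima over the individual blocks. These are i.i.d. By the law of large numbers, which holds uniformly over $\Theta^{(0)}$ in both cases, their mean divided by $l$ tends to $D(\theta)-D(\theta\|\vartheta_k)$. Apply the elementary renewal theorem for random walks with positive drift. Letting $l\to\infty$ and $\vartheta_k\to\theta$ gives $\limsup_h\mathbf E_\theta\sigma_h/h\le1/D(\theta)$.

*(a)* An error requires some copy of $\sigma_h$ to reject using only normal observations. The error probability is therefore at most $M\sum_{n\ge1}c/(2Mn^2)\le c$.

The first post-change observation of the target has index at most $\nu$ among that cell's observations. The copy started there reads i.i.d. data from $f(\cdot|\theta)$, and its threshold lies between $\log(1/c)$ and $\log(2M\nu^2/c)$. The delay is at most $W$ plus the sample size of this copy. Theorem 1 and Assumption 1 give the bound.

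*(b)* In this regime $\log(M\nu^2/c)\sim\log(1/c)$ uniformly over $\nu\le H$, and $a=\limsup\log(1/c)/\rho$ is finite. Part (a) and (2) show that BTS with a test of level $\alpha\le\alpha_0$ has

$$
\mathcal R(\theta)\le(1+\varepsilon)\mathbf E_\theta N+\frac{a}{D(\theta)}\le\Big(1+\varepsilon+\frac a{\log(1/\alpha)}\Big)\mathbf E_\theta N .
$$

Taking $\alpha$ small proves both achievability statements. In the exponential model we use the test of Appendix E.

Conversely, consider a family with $\mathcal R(\theta)<\infty$ for some $\theta$; otherwise there is nothing to prove. For any common normal parameter,

$$
\mathbf P_\infty(\tau\le H-1)\le R(\Gamma_c;H,\theta)=O(c\rho)\to0 .
$$

So Theorem 2 applies along any sequence $c_i\to0$, with horizons $H-1$. Since $W\le(\tau-\nu)^++1$ and $\rho\to\infty$, we have $\bar T\le\mathcal R$ on all of $\Theta^{(1)}$. For finite $\Theta^{(0)}$, combine the resulting tests as in Appendix C. In the exponential model, apply the lower bound of Appendix E with $\mathcal R$ in place of $\mathcal W/\rho$. ∎
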